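# Damped Dynamic Scaling: Sharp Sample Sizes for Sum Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DYSC algorithm samples $k$ variables with a prescribed sum by rescaling the prior, before each draw, to the mean that the remaining variables need. We ask whether this is the right amount of scaling, and what the best scaling rule can achieve. For smooth i.i.d. priors and a typical value of the sum, both answers depend on one number $\kappa\ge1$, the slack in the Cramér–Rao inequality, which equals 1 only for gamma priors. DYSC needs $k^{(\kappa-1)/2+o(1)}$ samples, and its weights have superpolynomial variance when $\kappa>9/8$. Making only a fraction $1/\kappa$ of the correction lowers the sample size to $k^{(1-1/\kappa)/2+o(1)}$. We prove that no scaling rule has a smaller exponent, however it uses the history. We also find the optimal exponent for every higher moment of the weights. The results extend to vector sums and general proposal families.

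## 1 Introduction

An observed sum of continuous variables confines the posterior to a set of prior probability zero. The simplest importance sampler for this situation draws all variables but one from the prior and solves for the last. Li, Ramsundar and Russell [10] proposed to steer the draws instead. When $n$ variables remain and must add up to $T$, their algorithm DYSC rescales the prior to have mean $T/n$. They prove that a draw takes linear expected time and that the variance is finite for each fixed $k$. They also suggest that steering may protect against the exponential degeneracy of sequential importance sampling.

Matching the mean is only one of many ways to choose the scale. The choice could depend on the whole history, or be learned. This leads to the following question.

**Problem 1 (Best scaling rule).** *Let $X_1,\dots,X_k$ be i.i.d. positive variables with density $p$, mean $\mu$ and variance $\sigma^2$, conditioned on having sum $s=k\mu+O(\sqrt k)$. Among all sequential samplers whose proposals are rescalings of $p$, which needs the fewest samples, and how many does it need?*

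Let $I=\mathbb E(1+Xp'(X)/p(X))^2$ be the Fisher information for scale, and put $\kappa=I\sigma^2/\mu^2$. Say that a rule has *gain* $g$ if its proposal has mean $(1-g)\mu+gT/n$. For smooth priors we obtain the following answer. Each cost is given as an exponent of $k$.

| Cost | No scaling | DYSC | Best of all rules | Best gain |
|---|---|---|---|---|
| Sample size | $\frac12$ | $\frac{\kappa-1}{2}$ | $\frac{\kappa-1}{2\kappa}$ | $\frac1\kappa$ |
| Second moment of the weight | $\frac12$ | $\infty$ if $\kappa>\frac98$ | $\frac{\kappa-1}{2\kappa-1}$ | $\frac1{2\kappa-1}$ |

The optimum in the second row is approached by clipping large corrections, for priors with all moments finite.

Thus DYSC does avoid an exponential sample size in this regime. However, it overcorrects for every prior outside the gamma family, and for $\kappa>2$ it is worse than not steering at all.

Sec. 2 reviews earlier work. Sec. 3 proves lower bounds for arbitrary rules, in any dimension and for general proposal families. Sec. 4 gives rules that match them, and Sec. 5 specializes the results to scaling.

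## 2 Background and Previous Approaches

Chatterjee and Diaconis [5] showed that the sample size of importance sampling is governed by the typical log-weight under the target, and can be far below what the variance suggests. We use their criterion. One of their examples is an unsteered sampler for lattice paths with a fixed endpoint, which needs order $\sqrt k$ samples.

For light-tailed sums, the established way to steer is exponential tilting. Blanchet, Leder and Glynn [3] showed that a state-dependent sampler estimates large-deviation probabilities with bounded relative variance, where a fixed tilt typically gives order $\sqrt k$. Broniatowski and Caron [4] used adaptively tilted densities to approximate long runs of a conditioned walk in total variation. These results need a moment generating function, which the lognormal example of [10] lacks. The exponents $1/2$ and $0$ in these works correspond to the two extremes of our formula, in which the proposal family is orthogonal to the tilting direction or contains it. We know of no earlier result giving the optimal exponent between these extremes.

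The closest analogue we know is in universal coding. Grünwald and de Rooij [8] found that the redundancy of a misspecified plug-in code is $\frac12\log k$ times a ratio of variances. Grünwald and Kotłowski [9] proved a corresponding lower bound for all plug-in codes. Their data are i.i.d. and their predictor estimates a fixed parameter, while our sampler must track a constraint.

Treating the choice of proposals as a game against a change of measure is due to Dupuis and Wang [7]. Lyapunov bounds on weights appear in Blanchet and Glynn [2], and Hellinger tangent spaces come from asymptotic statistics [12]. Other approaches to deterministic constraints include sequential Monte Carlo [11] and probabilistic divide-and-conquer [6].

## 3 How Many Samples Does Any Rule Need?

### 3.1 Basic assumptions

In Secs. 3 and 4 the variables lie in $\mathbb R^d$, with $d$ fixed. Their density $p$ is bounded and is standardized to have mean zero and identity covariance. The target satisfies $s=O(\sqrt k)$. Norms and inner products are those of $L^2(p)$, and $x_j$ is the $j$th coordinate function.

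Let $p_n$ be the density of a sum of $n$ variables. The local limit theorem [1, §19] states that $n^{d/2}p_n(\sqrt n\,y)$ converges to the standard normal density, uniformly in $y$.

We number the variables so that $X_k$ is drawn first and $X_1$ is forced. Put
$$S_n=X_1+\dots+X_n,\qquad \delta_n=S_n/n .$$
The sampler knows $S_n=s-X_{n+1}-\dots-X_k$ before it draws $X_n$.

A *rule* draws $X_n$, for $n=k,\dots,2$, from a density $q_n$ that may depend measurably on $k$, $s$ and $X_{n+1},\dots,X_k$. Its joint density is $Q=\prod_{n\ge2}q_n(X_n)$. The posterior density is $P=\prod_{n\ge1}p(X_n)/p_k(s)$. We use the same letters for the corresponding measures. The weight is
$$W=\frac PQ=\frac{p(X_1)}{p_k(s)\,L},\qquad L=\prod_{n=2}^k\frac{q_n(X_n)}{p(X_n)} .\tag{1}$$

Write $Y_k\simeq y$ if $Y_k/\log k\to y$ in probability. A rule has *sample exponent* $\gamma$ if $\log W\simeq\gamma$ under $P$. The following argument from [5] justifies the name.

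**Lemma 1.** *Take $N$ independent draws from $Q$ and let $a>0$. If $|f|\le1$, the average of $Wf$ estimates $\mathbb E_Pf$ with mean absolute error at most $\sqrt{a/N}+2P(W>a)$. With probability at least $1-N/a$, no draw lies in $\{W>a\}$.*

*Proof.* The variable $Wf\mathbf 1\{W\le a\}$ has second moment at most $a$ under $Q$. The truncation changes each of the estimator and the target by at most $P(W>a)$ in mean. Finally, $Q(W>a)\le1/a$. □

So $k^{\gamma+\varepsilon}$ draws suffice, while $k^{\gamma-\varepsilon}$ draws miss a set that carries almost all of the posterior mass.

We measure higher moments by the Rényi divergence
$$D_r=\frac1{r-1}\log\mathbb E_PW^{r-1},\qquad r>1 .$$
If $P\ll Q$, then $e^{D_2}=1+\operatorname{Var}_QW$.

### 3.2 Geometry of the proposal family

Let $h(q)^2=\int(\sqrt q-\sqrt p)^2$.

**Definition 1.** *Let $\mathcal S$ be a closed subspace of the mean-zero functions in $L^2(p)$. A set $\mathcal Q$ of densities is* tangent *to $\mathcal S$ if, for every mean-zero $f\perp\mathcal S$,*
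$$\int f\sqrt p\,(\sqrt q-\sqrt p)=o(h(q))\qquad\text{as }h(q)\to0,\ q\in\mathcal Q .$$

For example, consider a family $(q_\theta)$ that is differentiable in quadratic mean at $q_0=p$, with nonsingular information. If $h(q_\theta)\to0$ forces $\theta\to0$, the family is tangent to the span of its scores.

Let $\Pi$ be the orthogonal projection onto $\mathcal S$. Rotate the coordinates so that
$$\langle\Pi x_i,\Pi x_j\rangle=\rho_j^2\,\mathbf 1\{i=j\}.$$
The $\rho_j$ are the canonical correlations between the summand and $\mathcal S$. For $r\ge1$ define
$$c_j=\frac1{r-(r-1)\rho_j^2},\qquad g_j=c_j\rho_j^2,\qquad \gamma_r=\frac12\sum_{j=1}^d(1-g_j).\tag{2}$$

**Theorem 1.** *Let $\mathcal Q$ be tangent to $\mathcal S$. Every sequence of rules with proposals in $\mathcal Q$ satisfies*

1. *$P(W\ge k^{\gamma_1-\varepsilon})\to1$ for every $\varepsilon>0$;*
2. *$\liminf_k D_r/\log k\ge\gamma_r$ for every $r>1$.*

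The proof uses $\mathcal Q$ only through the next lemma.

**Lemma 2.** *Let $w:\mathbb R^d\to\mathbb R^d$ be bounded with mean zero, and let $\Gamma(\delta)=\max\{1,\sup_{q\in\mathcal Q}\int\sqrt{pq}\,e^{\delta\cdot w}\}$. As $\delta\to0$,*
$$\log\Gamma(\delta)\le\tfrac12\|\delta\cdot w\|^2+\tfrac12\|\Pi(\delta\cdot w)\|^2+o(|\delta|^2).$$

*Proof.* With $h=h(q)$,
$$\int\sqrt{pq}\,e^{\delta\cdot w}=\mathbb Ee^{\delta\cdot w}-\frac{h^2}2+\int(e^{\delta\cdot w}-1)\sqrt p\,(\sqrt q-\sqrt p).$$
The first term is $1+\frac12\|\delta\cdot w\|^2+O(|\delta|^3)$. The last is at most $Ch|\delta|$, so we need only consider $h\le2C|\delta|$.

In that range, replace $e^{\delta\cdot w}-1$ by $\delta\cdot w$, with error $O(|\delta|^3)$. Split each $w_j$ as $\Pi w_j+(w_j-\Pi w_j)$. By Cauchy–Schwarz and tangency, the last term is at most $h\|\Pi(\delta\cdot w)\|+o(|\delta|^2)$. Maximizing over $h$ gives the claim. □

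### 3.3 Perturbed posteriors

Large moments of $W$ come from atypical paths. We generate such paths in the order opposite to the sampler's.

Fix bounded mean-zero functions $v=(v_1,\dots,v_d)$ such that
$$\langle x_i,v_j\rangle=a_j\mathbf 1\{i=j\},\qquad a_j<\tfrac12 .$$
Put $A=\operatorname{diag}(a_j)$ and
$$\Sigma_j=\frac1{1-2a_j},\qquad z_j=x_j+\Sigma_jv_j,\qquad J=\frac12\sum_j\Sigma_j\|v_j\|^2 .$$
Define an infinite chain $X_1,X_2,\dots$ in which $X_n$, given its predecessors, has density
$$p(x)\bigl(1+\chi_n\,\zeta_n\cdot v(x)\bigr),\qquad \zeta_n=\frac{S_{n-1}}n,\qquad \chi_n=\mathbf 1\{|\zeta_n|\sup|v|\le\tfrac12\}.$$
This density is at most $2p$ and has mean $\chi_nA\zeta_n$. Let $m=\lfloor k/2\rfloor$.

**Lemma 3.** *The chain has the following properties, where sums run over $n\le m$.*

1. *$\mathbb E|S_n|^2=O(n)$, and $S_n=o(n^{0.6})$ almost surely.*
2. *$\sum\zeta_n\zeta_n^\top\simeq\operatorname{diag}(\Sigma_j)$, and the same holds with $\delta_n$ in place of $\zeta_n$.*
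3. *For mean-zero $w_1,\dots,w_d\in L^2(p)$,*
$$\sum\zeta_n\cdot w(X_n)\simeq\sum_j\Sigma_j\langle w_j,v_j\rangle,\qquad \sum\delta_n\cdot w(X_n)\simeq\sum_j\langle w_j,z_j\rangle .$$
4. *For a matrix function $B$ with entries in $L^2(p)$, $\sum\zeta_n^\top B(X_n)\zeta_n\simeq\sum_j\Sigma_j\,\mathbb E_pB_{jj}$.*

*Proof.* Let $a=\max(0,a_1,\dots,a_d)<1/2$. The conditional mean of $|S_n|^2$ is at most $(1+2a/n)|S_{n-1}|^2+2d$. Induction gives $\mathbb E|S_n|^2\le2dn/(1-2a)$. It also follows that
$$n^{-1.2}|S_n|^2+2d\sum_{i>n}i^{-1.2}$$
is a nonnegative supermartingale whose mean tends to zero. This proves (1). In particular, almost surely $\chi_n=1$ eventually and $\sum|\zeta_n|^3<\infty$.

Next, for $f\in L^1(p)$,
$$\sum f(X_n)/n\simeq\mathbb E_pf.\tag{3}$$
For bounded $f$, the conditional mean of $f(X_n)$ is $\mathbb E_pf+O(|\zeta_n|)$, and the martingale part of the sum is bounded in $L^2$. The general case follows by $L^1$ approximation, since every $X_n$ has density at most $2p$.

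For mean-zero $w\in L^2(p)$, we also have
$$\sum\zeta_nw(X_n)^\top-\sum\chi_n\zeta_n\zeta_n^\top\,\mathbb E_p[vw^\top]\simeq0,\tag{4}$$
because the left side is a martingale with second moment $O(\sum\mathbb E|\zeta_n|^2)=O(\log k)$.

Now sum the following identity over $2\le n\le m$:
$$\frac{S_nS_n^\top}n-\frac{S_{n-1}S_{n-1}^\top}{n-1}=\zeta_nX_n^\top+X_n\zeta_n^\top+\frac{X_nX_n^\top}n-\frac n{n-1}\zeta_n\zeta_n^\top .$$
The left side telescopes to a quantity bounded in probability. By (3) and (4), the matrix $G=\sum\zeta_n\zeta_n^\top$ satisfies $G-GA-AG\simeq\mathrm{Id}$. Reading this entrywise gives part 2 for $\zeta_n$. It carries over to $\delta_n=\zeta_n+X_n/n$, since $\sum|X_n|^2/n^2<\infty$ almost surely. Part 3 now follows from (3) and (4).

For part 4, the terms $\zeta_n^\top(B(X_n)-\mathbb E_pB)\zeta_n$ have conditional means $O(|\zeta_n|^3)$ and conditional variances $O(|\zeta_n|^4)$. Both are almost surely summable, so the series of these terms converges almost surely. Now apply part 2. □

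Define a measure $R$ as follows. Run the chain for $m$ steps, and then draw $X_{m+1},\dots,X_k$ from the prior conditioned on having sum $s-S_m$. Discard paths with $p_{k-m}(s-S_m)=0$. By Lemma 3(1) and the local limit theorem, their probability tends to zero. When $v=0$ we have $R=P$. In general,
$$\frac RP=\frac{p_k(s)}{p_{k-m}(s-S_m)}\prod_{n\le m}\bigl(1+\chi_n\zeta_n\cdot v(X_n)\bigr).$$
The logarithm of the first factor is bounded in probability. For the product, use $\log(1+y)=y-y^2/2+O(|y|^3)$ and parts 3 and 4 of Lemma 3. Under $R$ we obtain
$$\log\frac RP\simeq J,\qquad \log\frac{p(X_1)}{p_k(s)}\simeq\frac d2 .\tag{5}$$

### 3.4 Proof of the lower bounds

**Lemma 4.** *For any rules with proposals in $\mathcal Q$ and any $\varepsilon>0$, with $R$-probability tending to one,*
$$\frac{\log L}{\log k}\le\sum_j\frac{\|\Pi z_j\|^2}{2\Sigma_j}+\varepsilon .$$

*Proof.* Fix $w$ as in Lemma 2 and set
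$$Z=\prod_{n=2}^k\sqrt{p(X_n)q_n(X_n)}\ \prod_{n=2}^m\frac{e^{\delta_n\cdot w(X_n)}}{\Gamma(\delta_n)} .$$
Both $q_n$ and $\delta_n$ are functions of $X_{n+1},\dots,X_k$. Integrating out $X_2,X_3,\dots,X_k$ in turn therefore gives $\int Z\le1$. Hence $R(Z/R>K)\le1/K$ for every $K>0$. On the other hand,
$$\log\frac ZR=\frac12\log L+\sum_{n=2}^m\bigl(\delta_n\cdot w(X_n)-\log\Gamma(\delta_n)\bigr)-\log\frac RP-\log\frac{p(X_1)}{p_k(s)} .$$
Along the chain $\delta_n\to0$ almost surely, so the error terms of Lemma 2 sum to $o(\log k)$ in probability. Lemma 3 and (5) show that, up to a term vanishing in probability,
$$\frac{\log L}{2\log k}\le\frac d2+J-\sum_j\Bigl[\langle w_j,z_j\rangle-\frac{\Sigma_j}2\bigl(\|w_j\|^2+\|\Pi w_j\|^2\bigr)\Bigr].$$

Choose $w_j$ close in $L^2(p)$ to $(z_j-\frac12\Pi z_j)/\Sigma_j$. The bracket is then close to $(\|z_j\|^2-\frac12\|\Pi z_j\|^2)/(2\Sigma_j)$. Since $1+2a_j\Sigma_j=\Sigma_j$, we have $\|z_j\|^2=\Sigma_j+\Sigma_j^2\|v_j\|^2$. Thus $\sum_j\|z_j\|^2/(2\Sigma_j)=d/2+J$, and the lemma follows. □

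*Proof of Theorem 1.* Take $v=0$, so that $R=P$, $\Sigma_j=1$ and $z_j=x_j$. Part 1 follows from Lemma 4, (1) and (5).

For part 2 we use
$$\mathbb E_PW^{r-1}\ge\int\frac PR\,W^{r-1}\,dR.\tag{6}$$
Take $v$ with $A=0$, so that $\Sigma_j=1$ and $\|v_j\|^2=\|z_j\|^2-1$. Lemma 4 and (5) bound the integrand from below on a set whose $R$-probability tends to one. This gives
$$\liminf_k\frac{(r-1)D_r}{\log k}\ge\frac12\sum_j\bigl(r-\|z_j\|^2-(r-1)\|\Pi z_j\|^2\bigr).\tag{7}$$

Bounded functions are dense in the orthogonal complement of $1,x_1,\dots,x_d$, because it has finite codimension. So (7) holds for all $v_j$ in that complement. We may therefore take
$$z_j=c_j\bigl(rx_j-(r-1)\Pi x_j\bigr),$$
which satisfies $\langle z_j,x_i\rangle=\mathbf 1\{i=j\}$. For this choice,
$$\|z_j\|^2+(r-1)\|\Pi z_j\|^2=c_j^2\bigl(r\rho_j^2+r^2(1-\rho_j^2)\bigr)=rc_j .$$
Finally $r(1-c_j)=(r-1)(1-g_j)$, so the right side of (7) equals $(r-1)\gamma_r$. □

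## 4 Damped Feedback: Rules That Match the Bounds

**Definition 2.** *A parametric family $(q_\theta)$ with $q_0=p$ is* smooth *if the following hold.*

- *Every $q_\theta$ is positive wherever $p$ is.*
- *In a ball around $0$ we have $q_\theta=p\,e^{\ell(\theta,\cdot)}$, where $\ell$ is $C^3$ in $\theta$.*
- *In that ball, the $\theta$-derivatives of $\ell$ of orders one to three are bounded by a function $M(x)$ with $\mathbb E_pe^{tM}<\infty$ for some $t>0$.*

Write $\psi=\nabla\ell(0,\cdot)$ and $H=\nabla^2\ell(0,\cdot)$. Differentiating $\int q_\theta=1$ gives $\mathbb E_p\psi=0$ and $\mathbb E_pH=-\mathbb E_p\psi\psi^\top$.

The definition allows heavy tails. For lognormal rescalings, in the original units, one can take $M(x)=C(1+|\log x|)$.

### 4.1 Sample size

Given a smooth family indexed by $\theta\in\mathbb R^d$, its *feedback rule* draws $X_n$ from $q_{\delta_n}$.

**Lemma 5.** *Under $R$, the feedback rule satisfies*
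$$\log L\simeq\sum_j\bigl(\langle\psi_j,z_j\rangle-\tfrac12\Sigma_j\|\psi_j\|^2\bigr).$$

*Proof.* Consider first $n\le m$. Along the chain, $M(X_n)=O(\log n)$ almost surely, by Borel–Cantelli. So for all large $n$,
$$\ell(\delta_n,X_n)=\delta_n\cdot\psi(X_n)+\tfrac12\zeta_n^\top H(X_n)\zeta_n+O\Bigl(\log n\Bigl(|\delta_n|^3+\frac{|\zeta_n||X_n|}n+\frac{|X_n|^2}{n^2}\Bigr)\Bigr).$$
The errors are almost surely summable by Lemma 3(1). The finitely many earlier terms are finite by positivity, and do not depend on $k$. Parts 3 and 4 of Lemma 3 give the stated limit.

It remains to show that the terms with $n>m$ have a sum that is bounded in probability. Since $S_m/\sqrt k$ is tight, we may condition on $S_m=y$ with $|y|\le K\sqrt k$. Split $m+1,\dots,k$ into a lower and an upper half. Write
$$S_n=y+X_{m+1}+\dots+X_n\ \text{ in the lower half},\qquad S_n=s-X_{n+1}-\dots-X_k\ \text{ in the upper half}.$$
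The contribution of each half then depends only on its own variables. By the local limit theorem, the law of those variables has density at most $C_K$ with respect to the i.i.d. law. It therefore suffices to treat i.i.d. variables.

Kolmogorov's inequality gives $\max|\delta_n|=O(k^{-1/2})$ in probability. Replacing $\ell(\delta_n,X_n)$ by $\delta_n\cdot\psi(X_n)$ thus costs at most $C\max|\delta_n|^2\sum M(X_n)$, which is bounded in probability. In the upper half, the terms $\delta_n\cdot\psi(X_n)$ are martingale differences in decreasing $n$, with total variance $O(1)$. In the lower half the same holds for $\zeta_n\cdot\psi(X_n)$ in increasing $n$, and $\sum|X_n\cdot\psi(X_n)|/n$ has bounded mean. □

**Theorem 2.** *The feedback rule has sample exponent $\frac12\sum_j\|x_j-\psi_j\|^2$.*

*Proof.* Take $v=0$ in Lemma 5 and use (1) and (5). □

Suppose that $\mathcal Q$ contains a smooth family whose scores span $\mathcal S$. Composing with a linear map gives a smooth family indexed by $\mathbb R^d$ with
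$$\psi_j=\Pi x_j .\tag{8}$$
Its feedback rule has exponent $\frac12\sum_j(1-\rho_j^2)=\gamma_1$. By Theorem 1, this is optimal among all rules with proposals in $\mathcal Q$.

### 4.2 Moment bounds

To control moments, we weaken the response to large residuals. Fix $r>1$ and $0<\varepsilon\le1/4$, and put
$$\beta(t)=\frac t{1+\varepsilon t^2},\qquad b(u)=\bigl(c_j\beta(u_j)\bigr)_{j\le d},\qquad U_n=\frac{S_n}{\sqrt n}.$$
The *clipped rule* uses the family (8) with parameter $\theta_n=b(U_n)/\sqrt n$ for $n_0<n\le m$, and uses the prior for all other $n$. Here $n_0$ is a sufficiently large constant.

**Theorem 3.** *If $p$ has all moments finite, the clipped rule satisfies*
$$D_r\le(\gamma_r+\tfrac32d\varepsilon)\log k+O(1).$$
*Consequently, the infimum of $D_r$ over all rules with proposals in $\mathcal Q$ is $(\gamma_r+o(1))\log k$.*

*Proof.* Let $\alpha=r-1$. The ratio $L$ depends only on $X_1,\dots,X_m$. The posterior law of these variables has density $p_{k-m}(s-S_m)/p_k(s)\le C$ with respect to the i.i.d. law. By (1),
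$$\mathbb E_PW^\alpha\le Ck^{\alpha d/2}\,\mathbb EL^{-\alpha},\tag{9}$$
where from now on $\mathbb E$ refers to i.i.d. variables. Define
$$V(u)=\sum_j\frac{g_j}{2\varepsilon}\log(1+\varepsilon u_j^2),\qquad \Delta_n=V(U_n)-V(U_{n-1})-\ell(\theta_n,X_n).$$
Note that $V\ge0$ and $\partial_jV(u)=g_j\beta(u_j)$.

Condition on $X_1,\dots,X_{n-1}$. Set $\tau=n^{-1/2}$ and $u=\tau S_{n-1}$, and abbreviate $\beta_j=\beta(u_j)$ and $\beta'_j=\beta'(u_j)$. For $0\le t\le\tau$ let
$$F(t)=V(u+tX_n)-V(u)-\ell\bigl(t\,b(u+tX_n),X_n\bigr).$$
The functions $(u\cdot\nabla)V$ and $(u\cdot\nabla)^2V$ are bounded, and $U_{n-1}=u\sqrt{n/(n-1)}$. Hence, uniformly in $u$,
$$\Delta_n=F(\tau)-\frac1{2n}\sum_jg_ju_j\beta_j+O(n^{-2}).$$

We have $F(0)=0$ and, writing $x$ for $X_n$,
$$F'(0)=\sum_j\beta_j(g_jx_j-c_j\psi_j),\qquad F''(0)=\sum_j\beta_j'(g_jx_j^2-2c_jx_j\psi_j)-b(u)^\top Hb(u).$$
By (8), $\langle x_i,\psi_j\rangle=\langle\psi_i,\psi_j\rangle=\rho_j^2\mathbf 1\{i=j\}$. Therefore $\mathbb EF'(0)=0$ and
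$$\mathbb EF'(0)^2=\sum_jg_j(c_j-g_j)\beta_j^2,\qquad \mathbb EF''(0)=\sum_jg_j(c_j\beta_j^2-\beta_j').$$

The function $\beta$ and its first three derivatives are bounded, and $V(u+y)-V(u)\le C\log(2+|y|)$. So on $[0,\tau]$ the third derivative of $e^{\alpha F}$ is bounded in absolute value by
$$C(1+M(x))^3(1+|x|)^Ce^{C\tau M(x)},$$
uniformly in $u$. For $n>n_0$ this bound has uniformly bounded expectation. Taylor's theorem and the identity $c_j+\alpha(c_j-g_j)=1$ now give
$$\mathbb E[e^{\alpha\Delta_n}\mid X_1,\dots,X_{n-1}]=1-\frac\alpha{2n}\sum_jg_j(\beta_j'+u_j\beta_j-\beta_j^2)+O(n^{-3/2}).$$

With $y=\varepsilon u_j^2$,
$$\beta_j'+u_j\beta_j-\beta_j^2=1+\frac{(\varepsilon^{-1}-1)y^2-3y}{(1+y)^2}\ge1-\frac{9\varepsilon}{4(1-\varepsilon)}\ge1-3\varepsilon .$$
Since $V\ge0$, we have $-\log L\le V(U_{n_0})+\sum_{n_0<n\le m}\Delta_n$. Also $\mathbb Ee^{\alpha V(U_{n_0})}<\infty$. Taking conditional expectations successively yields
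$$\mathbb EL^{-\alpha}\le Ck^{-\alpha(1-3\varepsilon)\sum_jg_j/2}.$$
With (9), this proves the first claim. The second follows from Theorem 1 on letting $\varepsilon\to0$. □

## 5 Application to Scaling

### 5.1 Solution of Problem 1

We return to the original units. Let $p$ be a bounded, positive density on $(0,\infty)$ with mean $\mu$ and finite variance $\sigma^2$, and let $s=k\mu+O(\sqrt k)$.

A *scaling rule* uses proposals $\lambda^{-1}p(\cdot/\lambda)$. It may also truncate a proposal from above, provided that at least half of the mass is kept. DYSC is such a rule, by Markov's inequality.

Let $\varphi$ be the square root of the density of $\log X$. Put $I=4\int\varphi'^2$ if the distributional derivative $\varphi'$ lies in $L^2(\mathbb R)$, and $I=\infty$ otherwise. For smooth $p$ this agrees with Sec. 1. As before, $\kappa=I\sigma^2/\mu^2$.

**Algorithm 1: Damped scaling**

*Input:* target $s$, number of variables $k$, prior $p$ with mean $\mu$, gain $g\in[0,1]$.
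*Output:* a sample with unnormalized weight $w$.

1. Set $T\leftarrow s$ and $w\leftarrow1$.
2. For $n=k,\dots,2$:
   - set $\lambda\leftarrow1-g+gT/(n\mu)$;
   - draw $Y\sim p$ and set $X_n\leftarrow\lambda Y$;
   - set $w\leftarrow w\,\lambda p(X_n)/p(Y)$ and $T\leftarrow T-X_n$;
   - if $T\le0$, stop with weight $0$.
3. Set $X_1\leftarrow T$ and $w\leftarrow w\,p(T)$.

**Theorem 4.** *We have $\kappa\ge1$, with equality exactly for gamma priors. Every scaling rule obeys the lower bounds of Theorem 1 with*
$$\gamma_r=\frac12\Bigl(1-\frac1{1+r(\kappa-1)}\Bigr),$$
*including when $\kappa=\infty$. If the family of rescalings, parametrized by $\log\lambda$, is smooth, then also:*

1. *Algorithm 1 has sample exponent $\frac12(1-2g+\kappa g^2)$. At $g=1/\kappa$ this equals the lower bound $\gamma_1$.*
2. *If $p$ has all moments finite, the bound $\gamma_r$ is sharp for every $r>1$.*
3. *DYSC has sample exponent $(\kappa-1)/2$.*
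4. *If $\kappa>9/8$, the variance of $W$ under DYSC grows faster than every power of $k$.*

*Proof.* We first identify the tangent space. On the logarithmic scale, the square root of a proposal has the form
$$b\,\varphi(\cdot-t)\mathbf 1_{(-\infty,K]},\qquad 1\le b\le\sqrt2 .$$
Take a sequence of proposals whose Hellinger distances $h_i>0$ from the prior tend to zero. Positivity of $\varphi$ forces $K_i\to\infty$. The $t_i$ are bounded, since otherwise the overlap with $\varphi$ would vanish along a subsequence. It follows that $b_i\to1$. Then $t_i\to0$, because $\varphi$ is not periodic.

For a smooth compactly supported $f$ and large $i$,
$$\int(\sqrt{q_i}-\varphi)f=(b_i-1)\Bigl(\int\varphi f+o(1)\Bigr)+t_i\Bigl(\int\varphi f'+o(1)\Bigr).$$
The left side is $O(h_i)$. The distributions $\varphi$ and $\varphi'$ are linearly independent, since no nonzero exponential lies in $L^2(\mathbb R)$. Choosing two test functions dual to them shows that $b_i-1$ and $t_i$ are $O(h_i)$.

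Every weak $L^2$ limit of the unit vectors $(\sqrt{q_i}-\varphi)/h_i$ is therefore a linear combination of $\varphi$ and $\varphi'$. If $I=\infty$, the coefficient of $\varphi'$ must vanish. In that case the family is tangent to $\{0\}$, and $\rho=0$.

If $I<\infty$, the family is tangent to the span of $\psi_0(x)=-2(\varphi'/\varphi)(\log x)$. We have $\mathbb E\psi_0^2=I$, and integration by parts gives $\mathbb E[X\psi_0(X)]=\mu$. Hence $\rho^2=1/\kappa\le1$. Equality holds exactly when $\psi_0$ is affine in $x$, that is, when $p$ is a gamma density. Substituting in (2) gives $\gamma_r$.

In standardized units, Algorithm 1 is a feedback rule with score $\psi=(g\sigma/\mu)\psi_0$. This score satisfies $\langle\psi,x\rangle=g$ and $\|\psi\|^2=\kappa g^2$. Theorems 2 and 3 give parts 1 and 2.

DYSC is the case $g=1$, with each proposal truncated at the residual sum. The truncation keeps mass $\Pr(X\le n\mu)$. So on the support of the posterior, it multiplies $W$ by the constant $\prod_{n=2}^k\Pr(X\le n\mu)$. Each factor is at least $1/2$, and $\sum_{n\ge2}\Pr(X>n\mu)\le1$, so this constant is bounded away from zero. Part 3 follows.

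For part 4, take $g=1$ and $a<1/2$, and let $v$ approximate $ax-(\psi-x)$ in $L^2(p)$. In the limit,
$$\langle v,x\rangle=a,\qquad \langle v,\psi\rangle=a-\kappa+1,\qquad \|v\|^2=a^2+\kappa-1 .$$
With $\Sigma=1/(1-2a)$, Lemma 5, (5) and (6) give
$$\liminf_k\frac{D_2}{\log k}\ge\frac12-\Bigl(1+\Sigma(a-\kappa+1)-\frac{\Sigma\kappa}2\Bigr)-\frac\Sigma2(a^2+\kappa-1)=\frac{\kappa-1-a^2/2}{1-2a}.$$
If $\kappa>9/8$, the right side tends to infinity as $a\uparrow1/2$. □

### 5.2 Lognormal priors

Suppose that $\log X$ is normal with variance $\nu$. All assumptions of Theorem 4 hold, and $\kappa=(e^\nu-1)/\nu$. The table evaluates the formulas; it does not report simulations.

| $\nu$ | $\kappa$ | DYSC sample exponent | Best gain | Best sample exponent | Best second-moment exponent |
|---|---|---|---|---|---|
| $1/4$ | 1.136 | 0.068 | 0.880 | 0.060 | 0.107 |
| $1$ | 1.718 | 0.359 | 0.582 | 0.209 | 0.295 |
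| $4$ | 13.40 | 6.200 | 0.075 | 0.463 | 0.481 |

DYSC has superpolynomial variance in all three rows. The middle row is the prior of the phone-call model in [10], where only running time was reported. Sample quality was tested there on Poisson variables. For those, changing the mean is exactly an exponential tilt, which is the discrete analogue of $\kappa=1$.

## 6 Discussion and Generalization

**Exact sampling:** Turning a rule into a rejection sampler costs $\operatorname{ess\,sup}W\ge e^{D_r}$ trials on average. If $\kappa>1$, then $\gamma_r\to1/2$ as $r\to\infty$, so every scaling rule needs at least $k^{1/2-o(1)}$ trials. Drawing from the prior already achieves $O(\sqrt k)$, by (1). For this purpose, scaling does not improve the exponent.

**Richer proposals:** The exponent $\gamma_1$ is half the squared distance from the standardized summand to the tangent space. It can be lowered only by enlarging the family. If both lognormal parameters may vary, the Hermite expansion of the exponential gives $\rho^2=(\nu+\nu^2/2)/(e^\nu-1)$. For $\nu=1$, the best exponent falls from $0.209$ to $0.064$.

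**Atypical sums:** Let $\tilde p$ be an exponential tilt of $p$ with bounded density, finite variance and mean $\tilde\mu$, and let $s=k\tilde\mu+O(\sqrt k)$. The two priors have the same posterior, so our theorems apply with $\tilde p$ in place of $p$. Suppose that every proposal is at Hellinger distance at least $h>0$ from $\tilde p$. With $L$ defined relative to $\tilde p$, successive integration gives
$$\mathbb E_P\sqrt L\le C\sqrt k\,(1-h^2/2)^{k-1},$$
so every rule needs exponentially many samples. This applies to lognormal rescalings whenever $0<\tilde\mu<\mu$.

**Scope:** The lower bounds concern weighted samples from the full joint posterior, without resampling or Markov chain moves. A single marginal may be easier to estimate. We have not shown that $9/8$ is the exact threshold for superpolynomial variance, and we have not treated non-identical priors.

## 7 Conclusion

For a typical observed sum, the best performance of a sequential sampler is fixed by the canonical correlations between the summand and the scores of its proposal family. We determined the optimal exponent for the sample size and for each higher moment of the weights, and gave explicit rules that match the lower bounds. For rescaled priors, matching the required mean is optimal only in the gamma case. In general, the sample exponent is minimized by making a fraction $1/\kappa$ of that correction.
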